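\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,framed,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lB}{\lambda_{\mathsf{BRR}}}
\newcommand{\lo}{\underline{\lambda}}
\allowdisplaybreaks

\begin{document}
\title{On the Tradeoff Between Throughput and the Maximum Age-of-Information over Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest \emph{Age-of-Information} (AoI) among the users of a network measures how outdated its worst-informed user is. For $N$ users served over independent erasure channels with feedback, Srivastava, Sinha and Jagannathan \cite{SSJ} showed that the Max-Age policy minimizes the long-term mean of this quantity. They left open the case in which one user also needs throughput. We extend their theorem in two ways. First, without a throughput requirement, Max-Age minimizes the maximum age in stochastic order at every slot, and we give the optimal distribution. Second, for every throughput requirement below the capacity of that user's channel, we give an explicit batching policy whose mean maximum age is within $121/p_{\min}$ slots of the optimum, where $p_{\min}$ is the smallest success probability. This gap depends neither on $N$ nor on the requirement, although the optimum is unbounded in both. The policy is also within a factor $\sqrt2$ of the optimum. It is exactly optimal for two users and for small requirements, and, in any fixed network, its additive gap vanishes as the requirement approaches capacity. The converse reduces the scheduling problem to a problem of packing random intervals.
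\end{abstract}

\begin{IEEEkeywords}
Age-of-Information, Scheduling, Throughput Constraints, Stochastic Order.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ group} of devices working on a common task can be held back by a single member whose information is out of date. The Age-of-Information \cite{Kaul} of a user equipment (UE) quantifies this staleness, and the natural metric for the group is the largest age in it. As in \cite{SSJ}, we call this maximum over the UEs the \emph{peak-AoI}. A Base Station (BS) that serves such age-sensitive (\textbf{Type-I}) UEs may also carry the traffic of a throughput-sensitive (\textbf{Type-II}) UE, and the two types then compete for slots.

The main theorem of \cite{SSJ} states that, over erasure channels with success probabilities $p_1,\dots,p_N$, serving the oldest UE minimizes the time-averaged expected peak-AoI, with optimal value $\sum_i1/p_i$. We study two problems that contain this one. \textbf{Problem (1):} minimize the whole distribution of the peak-AoI at each slot. \textbf{Problem (2):} minimize the time-averaged expected peak-AoI when one UE must receive a prescribed throughput. We solve Problem (1) exactly, by a short argument. Our main contribution is Problem (2), which we solve up to an additive error that is uniform in the network size and in the throughput.

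\paragraph*{Related Work}
Kadota et al.\ \cite{Kadota} proved that serving the oldest UE minimizes the average age in symmetric networks. Sun and Kompella \cite{Sun} proved optimality in stochastic order for all symmetric nondecreasing penalties, assuming a common error probability. Our Theorem~\ref{thm:law} allows unequal channels, but it concerns only the maximum age, one slot at a time. Bhattacharjee and Sinha \cite{BS} obtained competitive ratios for the peak-AoI over adversarial channels. Throughput constraints were studied for weighted \emph{sums} of ages in \cite{KSM,Saurav}. Banawan et al.\ \cite{Banawan} minimized a sum of estimation errors under a sampling constraint. They serve the oldest source first and group all waiting into one period per round, and our policy has the same shape.

The closest work on Problem (2) is \cite{SSJ} itself. It prices lost throughput at a rate $\beta$, proposes the heuristic \textsf{MATP} with a Bellman residual of at most $\beta p_1$, and asks for an optimal policy. We are not aware of a later guarantee for this problem. We show that the optimality gap of \textsf{MATP} grows linearly in $\beta$, while that of our policy is uniformly bounded and tends to zero as $\beta\to\infty$. Our proofs use the linear potential function of \cite{SSJ}, the mass-shifting argument of Motzkin and Straus \cite{MS}, and a coarse-grained path count of the kind used in percolation theory (see, e.g., \cite{Martin}).

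Section~\ref{sec:model} fixes the model. Sections~\ref{sec:law} and~\ref{sec:tput} treat Problems (1) and (2). Section~\ref{sec:num} evaluates the bounds on examples, and Section~\ref{sec:concl} states what remains open. The packing estimate is proved in the Appendix.

\section{System Model}\label{sec:model}
A BS always has a fresh packet for each of $N\ge2$ UEs. In slot $t=1,2,\dots$ it transmits to one UE $a(t)$. A transmission to UE$_i$ is delivered with a known probability $p_i\in(0,1]$, independently of the past, and the BS learns the outcome at the end of the slot. A policy may be randomized and may use the entire history. The ages start from $h_i(1)=1$. We have $h_i(t+1)=1$ if UE$_i$ has a delivery in slot $t$, and $h_i(t+1)=h_i(t)+1$ otherwise. The peak-AoI is $H(t)=\max_{1\le i\le N}h_i(t)$.

In Problem (2), UE$_1$ is of Type-II and the others are of Type-I. As in \cite{SSJ}, the age of UE$_1$ still counts in $H(t)$. We number the Type-I UEs so that UE$_2$ has the worst channel among them, and write
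\[
w_i=\frac1{p_i},\qquad w=w_2=\max_{i\ge2}w_i,\qquad \Lambda=\sum_{i\ge2}w_i,\qquad \lambda^*=\Lambda+w_1,\qquad p_{\min}=\min_{i\ge1}p_i .
\]

\section{Minimizing the Peak-Age-of-Information in Distribution}\label{sec:law}
The Max-Age policy \textsf{MA} serves a UE of largest age in every slot. Let $G_1,\dots,G_N$ be independent geometric random variables on $\{1,2,\dots\}$ with means $w_1,\dots,w_N$.

\begin{framed}
\begin{theorem}[Optimal Distribution]\label{thm:law}
For every policy $\pi$ and all integers $t,k\ge1$,
\[
\mathbb P^{\pi}(H(t)>k)\ \ge\ \mathbb P^{\mathsf{MA}}(H(t)>k)=\mathbb P\big(\min\{t,\,G_1+\dots+G_N\}>k\big).
\]
\end{theorem}
\end{framed}

The idea is to regard a window of slots as a single machine with one job per UE. All schedules that waste no slot finish the jobs at the same time, a fact also used in deadline scheduling \cite{Hou}. The policy \textsf{MA} is such a schedule for all windows at once.

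\begin{IEEEproof}
Since $H(t)\le t$, we may assume $k<t$. Then $H(t)\le k$ if and only if every UE has a delivery in slots $t-k,\dots,t-1$. From slot $t-k$ on, read the outcomes of successive transmissions to UE$_i$ from a fresh i.i.d.\ Bernoulli$(p_i)$ sequence, and let $G_i$ be the position of its first success. Under any policy, $H(t)\le k$ requires $\sum_iG_i\le k$. A UE that has had a delivery in the window is strictly younger than one that has not. Hence \textsf{MA} serves only the latter kind while any remain, and it reaches all UEs after exactly $\sum_iG_i$ slots.
\end{IEEEproof}

\paragraph*{Discussion}
It follows that \textsf{MA} minimizes $\E\sum_{t\le T}f_t(H(t))$ for every horizon $T$ and all nondecreasing functions $f_t$. Taking $f_t(h)=h/T$ and $T\to\infty$ recovers Theorem~1 of \cite{SSJ}, with value $\sum_i\E G_i=\lambda^*$.

\section{Minimizing the Peak-Age-of-Information at a Prescribed Throughput}\label{sec:tput}
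\paragraph*{Objective}
For $0\le r<p_1$, let
\begin{equation}\label{eq:problem}
\lambda(r)=\inf_\pi\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E H(t)
\quad\text{subject to}\quad
\liminf_{T\to\infty}\frac{p_1}T\sum_{t=1}^T\mathbb P(a(t)=1)\ge r .
\end{equation}
For a share $\delta\in[0,1)$ of slots given to UE$_1$, define
\begin{equation}\label{eq:LZ}
L=\frac{\Lambda}{1-\delta},\qquad Z=\delta L=L-\Lambda,\qquad
\Psi(\delta)=L-\frac{Z^2}{2L}=\Lambda\,\frac{1-\delta^2/2}{1-\delta}.
\end{equation}
If $\delta\ge w_1/\lambda^*$, then $x=Z-w_1=L-\lambda^*$ is nonnegative. In that case put $m=\lfloor x\rfloor$ and $\varphi=x-m$. Let $M$ equal $m+1$ with probability $\varphi$ and $m$ otherwise, so that $\E M=x$, and set
\begin{equation}\label{eq:Q}
Q=\E\frac{M(M+1)}2=\frac{x^2+x+\varphi(1-\varphi)}2=(m+1)x-\frac{m(m+1)}2 .
\end{equation}
Given $r$, the \emph{Batched Round Robin} policy uses $\delta=\max\{r/p_1,\,w_1/\lambda^*\}$.

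\begin{framed}
\textsf{BRR}: Repeat the following round. Serve UE$_2,\dots,$UE$_N$ in this order, each until it has a delivery. Draw a fresh copy of $M$ and serve UE$_1$ for $M$ slots. Then keep serving UE$_1$ until its next delivery.
\end{framed}

\begin{framed}
\begin{theorem}[Age--Throughput Tradeoff]\label{thm:main}
For all $N\ge2$, $\bm p\in(0,1]^N$ and $0\le r<p_1$, the policy \textsf{BRR} is feasible for \eqref{eq:problem} and has cost
\begin{equation}\label{eq:cost}
\lB(r)=\lambda^*+\frac{Q+x(\Lambda-w)}{L}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] $\lB(r)=\lambda(r)$ if $r\le1/\lambda^*$ or $N=2$.
\item[(ii)] $\lB(r)\le\sqrt2\,\lambda(r)$.
\item[(iii)] $\lB(r)\le\lambda(r)+121/p_{\min}$. For $r\ge1/\lambda^*$,
\[
\Psi(r/p_1)-120w\ \le\ \lambda(r)\ \le\ \lB(r)\ \le\ \Psi(r/p_1)+w_1/2 .
\]
\item[(iv)] For fixed $N$ and $\bm p$, as $r\uparrow p_1$, both $\lambda(r)$ and $\lB(r)$ equal $\Psi(r/p_1)+\frac12-w+o(1)$.
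\end{enumerate}
\end{theorem}
\end{framed}

At $r=0$ we have $M=0$, so \textsf{BRR} is \textsf{MA} and part (i) is the main theorem of \cite{SSJ}. Since $\lambda(r)\ge\lambda^*\ge N$, part (iii) gives a relative error of at most $121/(Np_{\min})$ along the whole tradeoff curve.

We first compute the cost of \textsf{BRR} and then prove the converse. Both steps use the relation $\E h_i(t+1)=\E h_i(t)+1-p_i\E[h_i(t)\one\{a(t)=i\}]$. Summing it over $t$ gives, for every policy,
\begin{equation}\label{eq:drift}
\sum_{t=1}^T\E\big[h_i(t)\one\{a(t)=i\}\big]=w_i\big(T+1-\E h_i(T+1)\big).
\end{equation}
This is the calculation behind the potential $\sum_ih_i/p_i$ of \cite{SSJ}. Call $H(t)-h_{a(t)}(t)\ge0$ the \emph{excess} in slot $t$. By \eqref{eq:drift}, along any horizons with $\E H(T+1)=o(T)$,
\begin{equation}\label{eq:excess}
\frac1T\sum_{t=1}^T\E H(t)=\lambda^*+\frac1T\sum_{t=1}^T\E\big[H(t)-h_{a(t)}(t)\big]+o(1).
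\end{equation}

\subsection{Analysis of \textsf{BRR}}
The rounds are i.i.d., with mean length $\Lambda+x+w_1=L$. On average UE$_1$ receives $Z$ slots per round, so its throughput is $p_1\delta\ge r$. No age exceeds one plus the length of two consecutive rounds. Round lengths have finite variance, so $\E H(T+1)=O(\sqrt T)$ and \eqref{eq:excess} applies.

Within a round, the scheduled UE has the largest age up to and including the first delivery to UE$_1$. After that delivery, UE$_2$ is the oldest and the excess is $W+d$. Here $W$ is the number of slots spent on UE$_3,\dots,$UE$_N$ in the round, and $d$ is the position of the latest delivery among the slots of UE$_1$ in the round.

A delivery at a position $d>M$ ends the round. A position $d\le M$ carries a delivery with probability $p_1$, and that delivery then remains the latest one for $w_1$ slots on average, all within the round. Hence the mean total excess per round is
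\[
\E\sum_{d=1}^M(W+d)=x(\Lambda-w)+Q .
\]
The renewal-reward theorem now gives \eqref{eq:cost}. Substituting \eqref{eq:LZ} and \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:upper}
\lB(r)-\Psi(\delta)=\frac{w_1^2+x+\varphi(1-\varphi)-2xw}{2L}\le\frac{w_1}2,
\end{equation}
because $\varphi(1-\varphi)\le x$, $w\ge1$ and $L\ge w_1$. As $\delta\uparrow1$ we have $x/L\to1$, so this difference tends to $\frac12-w$.

\subsection{Lower Bounds for Arbitrary Policies}
For a horizon $T$, let $U$ be the number of Type-I transmissions in slots $1,\dots,T$. A policy together with a sequence of horizons $T\to\infty$ is \emph{$\delta$-admissible} if, along the sequence, $\E H(T+1)$ is bounded and $\E U\le(1-\delta)T+o(T)$. Let $\lo(\delta)$ be the infimum of $\liminf\frac1T\sum_{t\le T}\E H(t)$ over all such pairs, the limit being taken along the sequence. A policy of finite cost has $\liminf_t\E H(t)<\infty$. Therefore
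\begin{equation}\label{eq:relax}
\lambda(r)\ge\lo(r/p_1).
\end{equation}

\begin{framed}
\begin{proposition}\label{prop:first}
For every $\delta\in[0,1)$ we have $\lo(\delta)\ge\lambda^*$. If $\delta\ge w_1/\lambda^*$, then $\lo(\delta)\ge\lambda^*+Q/L$.
\end{proposition}
\end{framed}
\begin{IEEEproof}
The first claim follows from \eqref{eq:excess}. For the second, fix $T$ and let $n_i$ count the deliveries to UE$_i$ up to slot $T$. Since $\sum_{i\ge2}w_i\E n_i=\E U$, some $i\ge2$ has $\E n_i\le\E U/\Lambda$. The deliveries to this UE cut the horizon into at most $n_i+1$ cycles.

Number the slots of UE$_1$ within a cycle by $j=1,2,\dots$. Let $d_j$ be the last position before $j$ that carried a delivery, with $d_j=0$ if there is none. The excess in the $j$th such slot is at least $d_j$, because $h_i-h_1\ge d_j$ whenever $d_j>0$.

Extend the outcomes of UE$_1$ in the cycle to an infinite i.i.d.\ sequence. Given the history at the start of the cycle, the mean number of indices $j$ with $d_j=d$ is $w_1$ for $d=0$, and $p_1w_1=1$ for each $d\ge1$. So the conditional mean of $\sum_{j\ge1}(m+1-d_j)_+$ is
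\[
\Gamma=(m+1)w_1+\frac{m(m+1)}2=(m+1)Z-Q .
\]
Use $d_j\ge m+1-(m+1-d_j)_+$ and sum over the cycles. The mean total excess is then at least
\[
(m+1)(T-\E U)-\Gamma\,(\E U/\Lambda+1).
\]
For a $\delta$-admissible pair this is at least $T\big((m+1)Z-\Gamma\big)/L-o(T)=TQ/L-o(T)$. Now apply \eqref{eq:excess}.
\end{IEEEproof}

Proposition~\ref{prop:first} misses the term $x(\Lambda-w)/L$ in \eqref{eq:cost}, which can be of order $N$. To recover it, we must limit what a policy gains by turning to UE$_1$ just after a lucky run of Type-I deliveries.

Number the Type-I transmissions $1,\dots,U$, skipping the slots of UE$_1$. An integer interval $I=(\alpha,\gamma]$ with $0\le\alpha<\gamma\le U$ is a \emph{cover} if every Type-I UE has a delivery among transmissions $\alpha+1,\dots,\gamma$. Put $|I|=\gamma-\alpha$ and
\[
P_T=\max\ \sum_n\tfrac12\,(L-|I_n|)_+^2 ,
\]
where the maximum is over all families of disjoint covers, including the empty one.

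\begin{framed}
\begin{proposition}\label{prop:MS}
On every sample path,
\[
\sum_{t\le T:\ a(t)=1}\Big(L-\frac12-H(t)\Big)\le\frac{L^2}2+P_T .
\]
\end{proposition}
\end{framed}
\begin{IEEEproof}
Until every Type-I UE has had a delivery, $H(t)=t$. These slots contribute at most $\sum_{t\ge1}(L-t)_+\le L^2/2$.

In the rest of the proof, $u$ and $v$ range over the indices for which $(0,u]$ and $(0,v]$ are covers. Let $z_u$ count the slots of UE$_1$, up to $T$, that are preceded by exactly $u$ Type-I transmissions. Let $I(u)=(\alpha(u),u]$ be the shortest cover ending at $u$. In the $j$th of these $z_u$ slots, transmission $\alpha(u)+1$ is the latest delivery to some Type-I UE. Counting the slots since that delivery gives
\[
H(t)\ge|I(u)|+\sum_{\alpha(u)<v<u}z_v+j-1 .
\]
Summing over $j$ and $u$, the remaining slots contribute at most
\[
\Phi(z)=\sum_u\Big(z_u\big(L-|I(u)|\big)-\frac{z_u^2}2\Big)-\sum_u\ \sum_{\alpha(u)<v<u}z_uz_v .
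\]
We now shift mass as in \cite{MS}. Suppose that $z_u,z_v>0$ and $\alpha(u)<v<u$. The part of $\Phi$ that is quadratic in this pair is $-(z_u+z_v)^2/2$, so $\Phi$ is affine in the pair when $z_u+z_v$ is held fixed. We can therefore move all of their mass to one of the two without decreasing $\Phi$.

Each such move shrinks the support. When no move is left, any two support points $v<u$ satisfy $v\le\alpha(u)$, so their covers are disjoint. Each support point contributes at most $\frac12(L-|I(u)|)_+^2$, and hence $\Phi\le P_T$.
\end{IEEEproof}

A round of \textsf{BRR} uses $\Lambda$ Type-I transmissions on average, and a cover of length $\Lambda$ is worth $Z^2/2$. The next result shows that no policy does much better, even when the covers are selected with hindsight.

\begin{framed}
\begin{proposition}\label{prop:pack}
There is a constant $K$, independent of the policy and of $T$, such that
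\begin{equation}\label{eq:pack}
\E P_T\le\frac{\E U}{\Lambda}\Big(\frac{Z^2}2+cL\Big)+K
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $c=119w$, for every $\delta\in[0,1)$;
\item[(b)] $c=w-1+\eta$, for any $\eta>0$ and all $\delta$ sufficiently close to $1$ (depending only on $\bm p$ and $\eta$).
\end{enumerate}
\end{proposition}
\end{framed}
The proof is given in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Feasibility and \eqref{eq:cost} were shown above. By \eqref{eq:relax}, it suffices to compare $\lB(r)$ with $\lo(r/p_1)$. If $r\le1/\lambda^*$, then $x=0$ and $\lB(r)=\lambda^*$, which is optimal by Proposition~\ref{prop:first}. From now on let $r\ge1/\lambda^*$, so that $\delta=r/p_1$.

The cost \eqref{eq:cost} exceeds the lower bound $\lambda^*+Q/L$ by $x(\Lambda-w)/L$. This is zero for $N=2$, which proves (i). In general it is at most $x\lambda^*/L$, while
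\[
\lambda^*L+Q\ge(\lambda^*)^2+\lambda^*x+x^2/2\ge(1+\sqrt2)\lambda^*x .
\]
The ratio of cost to lower bound is thus at most $1+1/(1+\sqrt2)=\sqrt2$, which proves (ii).

Next take any $\delta$-admissible pair. Apply \eqref{eq:drift} to the Type-I slots, and Propositions~\ref{prop:MS} and~\ref{prop:pack} to the slots of UE$_1$. This gives
\[
\sum_{t\le T}\E H(t)\ge\Lambda T+\Big(L-\frac12\Big)(T-\E U)-\frac{\E U}\Lambda\Big(\frac{Z^2}2+cL\Big)-O(1).
\]
The right side decreases in $\E U$, and $(1-\delta)/\Lambda=1/L$. Hence
\begin{equation}\label{eq:lower}
\lo(\delta)\ge\Lambda+Z-\frac\delta2-\frac{Z^2}{2L}-c\ \ge\ \Psi(\delta)-\frac12-c .
\end{equation}
Combine this with \eqref{eq:upper}. The choice $c=119w$ gives (iii). The choice $c=w-1+\eta$, with $\eta$ arbitrarily small, gives (iv).
\end{IEEEproof}

\paragraph*{Discussion}
We have not optimized the constant $120$. Part (iv) shows, however, that the term $120w$ in (iii) cannot be replaced by anything smaller than $w-\frac12$.

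\subsection{The Penalized Problem}
In \cite{SSJ}, the throughput requirement takes the form of a penalty $\beta\ge0$, added to $H(t)$ in each slot without a delivery to UE$_1$. Let $\lambda^{**}$ be the optimal long-term average cost of that problem, and put $b=\beta p_1$. The mean penalty per slot over a horizon $T$ equals $\beta(1-p_1)+b\,\E U/T$. The best \textsf{BRR} policy therefore has cost
\[
\lB^{**}=\beta(1-p_1)+\lambda^*+\min_{x\ge0}\frac{Q+x(\Lambda-w)+b\Lambda}{\lambda^*+x}.
\]
The heuristic \textsf{MATP} of \cite{SSJ} serves a UE that maximizes $h_i(t)+b\one\{i=1\}$.

\begin{framed}
\begin{corollary}\label{cor:pen}
The gap $\lB^{**}-\lambda^{**}$ is at most $121/p_{\min}$, is zero for $N=2$, and tends to zero as $\beta\to\infty$ with $N$ and $\bm p$ fixed. If $b\ge\Lambda$, then
\begin{equation}\label{eq:pen}
-120w\ \le\ \lambda^{**}-\beta(1-p_1)-\Lambda-\sqrt{\Lambda(2b-\Lambda)}\ \le\ w_1 .
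\end{equation}
In contrast, the cost of \textsf{MATP} is at least $\beta(1-p_1)+b/2$.
\end{corollary}
\end{framed}
\begin{IEEEproof}
Subtract the constant $\beta(1-p_1)$ from all costs. For a policy of finite cost, choose horizons along which $\E H(T+1)$ is bounded and $\E U/T$ converges, say to $1-\delta'$. Since $\Psi(\delta)\to\infty$ as $\delta\uparrow1$, the bound \eqref{eq:lower}, whose derivation is valid for all $\delta\in[0,1)$, forces $\delta'<1$. The cost of the policy is at least $\lo(\delta')+b(1-\delta')$.

Now run \textsf{BRR} with $r=p_1\delta'$. Its penalty is at most $b(1-\delta')$. The proof of Theorem~\ref{thm:main} showed that $\lB(r)-\lo(\delta')$ is at most $121/p_{\min}$, is zero for $N=2$, and tends to zero as $\delta'\uparrow1$. This proves the first two claims.

Let $b\ge\Lambda$ and $L^*=\sqrt{\Lambda(2b-\Lambda)}\ge\Lambda$. With $\varepsilon=1-\delta'$,
\[
\Psi(\delta')+b\varepsilon=\Lambda+\frac{\Lambda}{2\varepsilon}+\Big(b-\frac\Lambda2\Big)\varepsilon\ \ge\ \Lambda+L^*,
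\]
with equality at $\varepsilon=\Lambda/L^*$. Together with \eqref{eq:lower}, this gives the lower bound in \eqref{eq:pen}. If $L^*\ge\lambda^*$, then \textsf{BRR} with $L=L^*$ costs at most $\Lambda+L^*+w_1/2$, by \eqref{eq:upper}. If $L^*<\lambda^*$, then \textsf{BRR} with $x=0$ costs $\lambda^*+b\Lambda/\lambda^*\le\lambda^*+L^*$, since $b\Lambda\le(L^*)^2$. This proves \eqref{eq:pen}.

In particular, every policy that is at least as good as the best \textsf{BRR} has $b(1-\delta')=O(\sqrt b)$. So $\delta'\to1$ uniformly over such policies as $\beta\to\infty$, and the gap tends to zero.

Finally, \textsf{MATP} serves UE$_2$ only when $h_2\ge h_1+b$. Deliveries to UE$_2$ are then more than $b$ slots apart, so the long-term average of $h_2$ is at least $b/2$.
\end{IEEEproof}

\section{Numerical Evaluation}\label{sec:num}
Table~\ref{tab} evaluates the formulas above for $p_i=1/2$; no simulation is involved. The lower bound is the larger of those in Proposition~\ref{prop:first} and Theorem~\ref{thm:main}(iii).

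For comparison, consider any \emph{time-sharing} policy, which gives each slot to UE$_1$ independently with probability $\delta$. Reaching all Type-I UEs then takes at least $\Lambda/(1-\delta)$ slots on average, so the window argument of Theorem~\ref{thm:law} shows that the cost is at least $L$. Since $\Psi(\delta)=(1-\delta^2/2)L$, batching saves a factor that approaches two or more at high throughput.

\begin{table}[h]
\centering
\caption{Long-term mean peak-AoI when all success probabilities are $1/2$.}\label{tab}
\begin{tabular}{rrrrr}
\toprule
$N$ & $r/p_1$ & Lower bound & \textsf{BRR} & Time-sharing, at least\\
\midrule
3 & 0.5 & 6.375 & 6.875 & 8\\
3 & 0.9 & 20.875 & 22.575 & 40\\
10001 & 0.5 & 34760 & 34999.25 & 40000\\
10001 & 0.9 & 118760 & 118998.65 & 200000\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}
Without a throughput requirement, \textsf{MA} minimizes the peak-AoI in stochastic order at every slot. When one UE needs throughput, serving the other UEs in a single batch, worst channel first, is optimal up to $O(1/p_{\min})$ slots, uniformly in $N$ and $r$. We have not identified an exactly optimal policy when $N\ge3$ and $1/\lambda^*<r<p_1$. That question remains open, as does the case of several throughput-constrained UEs.

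\begin{thebibliography}{99}
\bibitem{SSJ} A.~Srivastava, A.~Sinha, and K.~Jagannathan, ``On minimizing the maximum age-of-information for wireless erasure channels,'' arXiv:1904.00647, 2019.
\bibitem{Kaul} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc.\ IEEE INFOCOM}, 2012.
\bibitem{Kadota} I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans.\ Netw.}, vol.~26, no.~6, pp.~2637--2650, 2018.
\bibitem{Sun} Y.~Sun and S.~Kompella, ``Age-optimal multi-flow status updating with errors: A sample-path approach,'' arXiv:2310.00243, 2023.
\bibitem{BS} R.~Bhattacharjee and A.~Sinha, ``Competitive algorithms for minimizing the maximum age-of-information,'' arXiv:2005.05873, 2020.
\bibitem{KSM} I.~Kadota, A.~Sinha, and E.~Modiano, ``Optimizing age of information in wireless networks with throughput constraints,'' in \emph{Proc.\ IEEE INFOCOM}, 2018.
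\bibitem{Saurav} K.~Saurav and A.~K.~R.~Chavva, ``Minimizing age of information under latency and throughput constraints,'' arXiv:2310.14257, 2023.
\bibitem{Banawan} K.~Banawan, A.~Arafa, and K.~G.~Seddik, ``Timely multi-process estimation with erasures,'' arXiv:2209.11213, 2022.
\bibitem{MS} T.~S.~Motzkin and E.~G.~Straus, ``Maxima for graphs and a new proof of a theorem of Tur\'an,'' \emph{Canad.\ J.\ Math.}, vol.~17, pp.~533--540, 1965.
\bibitem{Martin} J.~B.~Martin, ``Linear growth for greedy lattice animals,'' \emph{Stochastic Process.\ Appl.}, vol.~98, pp.~43--66, 2002.
\bibitem{Hou} I.-H.~Hou, V.~Borkar, and P.~R.~Kumar, ``A theory of QoS for wireless,'' in \emph{Proc.\ IEEE INFOCOM}, 2009.
\end{thebibliography}

\section{Appendix}
\subsection{Preliminaries}
Fix $T$ and let the policy serve UE$_2$ in every slot after $T$. This leaves $U$ and $P_T$ unchanged and makes the sequence of Type-I transmissions infinite. Let $\F_u$ be the history at the moment when the recipient of Type-I transmission $u+1$ has been chosen but its outcome is not yet known. Then $U$ is a bounded stopping time for $(\F_u)$.

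Give a delivery to UE$_i$ the weight $w_i$. Let $D(u)$ be the total weight delivered by the first $u$ Type-I transmissions, and put $X(u)=D(u)-u$. The increments of $D$ lie in $[0,w]$, with conditional mean $1$ and conditional variance at most $w$. Thus $X$ is a martingale, and
\begin{equation}\label{eq:os}
\E X(U)=0,\qquad\E D(U)=\E U .
\end{equation}
For $s\ge0$, let $\tau(s)=\min\{u:D(u)\ge s\}$, so that $s\le D(\tau(s))<s+w$. These stopping times have finite moments, because each transmission adds at least $1$ to $D$ with probability at least $1/w$.

\begin{lemma}\label{lem:exp}
If $|\theta|\le1/(2w)$, then $\exp\big(\theta X(u)-2\theta^2wD(u)\big)$ is a supermartingale.
\end{lemma}
\begin{IEEEproof}
Put $\mu=\theta/(1+\theta w)$. Then $\mu\ge\theta-2\theta^2w$ and $\mu w<1$. Let $\Delta\ge0$ be the next increment of $D$, and let UE$_i$ be the recipient. Using $e^y-1\le y/(1-y)$ for $y<1$, we get
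\[
\E[e^{\mu\Delta}\mid\F_u]=1+\frac{e^{\mu w_i}-1}{w_i}\le1+\frac\mu{1-\mu w_i}\le1+\frac\mu{1-\mu w}=1+\theta\le e^\theta .
\]
Hence $\E[\exp(\theta(\Delta-1)-2\theta^2w\Delta)\mid\F_u]\le1$.
\end{IEEEproof}

For an integer $q\ge1$, a \emph{$q$-chain} is a sequence of integer pairs $(i_0,j_0),\dots,(i_\nu,j_\nu)$, $\nu\ge0$, with $i_0=0$, $i_n\le j_n$ and $i_{n+1}=j_n+q$. It satisfies
\begin{equation}\label{eq:slack}
\sum_{n=0}^\nu(j_n-i_n)=j_\nu-\nu q .
\end{equation}

\begin{lemma}\label{lem:chain}
Let $(\mathcal G_j)_{j\ge0}$ be a filtration. For $0\le i\le j$, let $\zeta(i,j)$ be $\mathcal G_{j+1}$-measurable, with $\E[e^{\zeta(i,j)}\mid\mathcal G_i]\le\rho_{j-i}$ for constants satisfying $\rho=\sum_{k\ge0}\rho_k<1$. Then, for each $q\ge1$, there is a random variable $\Xi\ge0$ with $\E\Xi\le\rho/(1-\rho)$ such that $\sum_n\zeta(i_n,j_n)\le\Xi$ for all $q$-chains simultaneously.
\end{lemma}
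\begin{IEEEproof}
Let $\Xi$ be the sum of $\exp\big(\sum_n\zeta(i_n,j_n)\big)$ over all $q$-chains. Since $y\le e^y$, it dominates the sum along each chain. A chain is determined by its differences $j_n-i_n$. As $i_{n+1}\ge j_n+1$, successive conditioning bounds the mean of its term by $\prod_n\rho_{j_n-i_n}$. Therefore $\E\Xi\le\sum_{\nu\ge0}\rho^{\nu+1}$.
\end{IEEEproof}

Below, $I_n=(\alpha_n,\gamma_n]$, $1\le n\le\nu$, is an arbitrary family of disjoint covers in increasing order. We set $\alpha_{\nu+1}=U$ and $s_n=D(\alpha_n)$. Each cover delivers weight at least $\Lambda$, so
\begin{equation}\label{eq:spacing}
s_{n+1}\ge D(\gamma_n)\ge s_n+\Lambda,\qquad\nu\Lambda\le D(U).
\end{equation}
In both parts we bound the value of the family, on each sample path, by a quantity that does not depend on the family. Only then do we take expectations.

\subsection{Proof of Proposition~\ref{prop:pack}(a)}
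Let $e_n=\tau(s_n+\Lambda)$ and $y_n=X(e_n)-X(\alpha_n)$. By \eqref{eq:spacing}, $\alpha_n<e_n\le\gamma_n$, and hence $y_n\ge\Lambda-|I_n|$. Since $L=Z+\Lambda$,
\begin{equation}\label{eq:expand}
\sum_n\frac12(L-|I_n|)_+^2\le\frac{\nu Z^2}2+Z\sum_ny_n+\frac12\sum_ny_n^2 .
\end{equation}
Write $\bar n=\E U/\Lambda+1$.

\paragraph*{Step 1: The quadratic term}
Let $R_j$ be the maximum minus the minimum of $X$ between the times $\tau=\tau(j\Lambda)$ and $\tau'=\tau((j+2)\Lambda)$. Apply Doob's $L^2$ inequality to the positive and negative parts of $X-X(\tau)$, and then optional stopping. Conditionally on $\F_\tau$, this gives
\[
\E R_j^2\le8\,\E\big(X(\tau')-X(\tau)\big)^2\le8w\,\E(\tau'-\tau)=8w\,\E\big(D(\tau')-D(\tau)\big)\le8w(2\Lambda+w)\le24w\Lambda .
\]
For $j=\lfloor s_n/\Lambda\rfloor$ we have $|y_n|\le R_j$ and $\tau(j\Lambda)\le U$. By \eqref{eq:spacing}, different $n$ give different $j$. The event $\{\tau(j\Lambda)\le U\}$ belongs to $\F_{\tau(j\Lambda)}$, and it occurs for at most $D(U)/\Lambda+1$ values of $j$. With maxima taken over all families, we conclude that
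\begin{equation}\label{eq:squares}
\E\max\frac12\sum_ny_n^2\le12w\Lambda\,\bar n,\qquad
\E\max\sum_n|y_n|\le5\sqrt{w\Lambda}\;\bar n .
\end{equation}
If $Z\le20\sqrt{w\Lambda}$ or $\Lambda\le16w$, then $5Z\sqrt{w\Lambda}\le100wL$. In that case \eqref{eq:spacing}--\eqref{eq:squares} give $\E P_T\le\bar n(Z^2/2+112wL)$, and we are done. Assume from now on that $Z>20\sqrt{w\Lambda}$ and $\Lambda>16w$.

\paragraph*{Step 2: Blocks of delivered weight}
Let $\ell_0=\max\{4w,\,100w\Lambda^2/Z^2\}$, which is less than $\Lambda/4$. Put $q=\lfloor\Lambda/\ell_0\rfloor\ge4$, $\ell=\Lambda/q$ and $\sigma=\sqrt{w\ell}$. Then $\ell_0\le\ell\le5\ell_0/4$, and so
\begin{equation}\label{eq:scales}
\frac1\sigma\le\frac1{2w},\qquad
\frac{5\sigma}\ell\le\frac Z{2\Lambda},\qquad
\frac{19}2Z\sigma\le\frac{19}2\sqrt{\frac54}\,\max\{2wZ,10w\Lambda\}\le107wL .
\end{equation}
Write $\tau_j=\tau(j\ell)$ and $\mathcal G_j=\F_{\tau_j}$. These times increase strictly, since $\ell>w$. For $i\le j$ define
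\[
A_i=\max_{\tau_i\le u\le\tau_{i+1}}\big(X(u)-X(\tau_i)\big),\qquad
B_{ij}=\max_{\tau_i\le u<\tau_{j+1}}\big(X(\tau_i)-X(u)\big).
\]
On these two ranges, $D(u)-D(\tau_i)$ is at most $\ell+w\le5\ell/4$ and $(j-i+1)\ell$, respectively. Apply Lemma~\ref{lem:exp} from time $\tau_i$ with $\theta=\pm1/\sigma$, for which $2\theta^2w=2/\ell$. By the maximal inequality for nonnegative supermartingales, each of
\[
Y_1=\frac{A_i}\sigma-\frac52,\qquad Y_2=\frac{B_{ij}}\sigma-2(j-i+1)
\]
satisfies $\mathbb P(Y\ge y\mid\mathcal G_i)\le e^{-y}$ for $y\ge0$, and hence $\E[e^{2Y/3}\mid\mathcal G_i]\le3$. The Cauchy--Schwarz inequality then gives $\E[e^{(Y_1+Y_2)/3}\mid\mathcal G_i]\le3$. Thus Lemma~\ref{lem:chain} applies to
\[
\zeta(i,j)=\frac13\Big(\frac{A_i+B_{ij}}\sigma-5(j-i)-\frac{19}2\Big)=\frac{Y_1+Y_2}3-(j-i)-\frac53,
\]
with $\rho_k=3e^{-k-5/3}$. Here $\rho=3e^{-5/3}/(1-e^{-1})<0.9$, so $\E\Xi\le9$.

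\paragraph*{Step 3: The linear term}
Put $e_0=0$. Telescoping moves the sum from the covers to the gaps between them:
\[
\sum_{n=1}^\nu y_n=X(U)+\sum_{n=0}^\nu\big(X(e_n)-X(\alpha_{n+1})\big).
\]
Let $j_n=\lfloor s_{n+1}/\ell\rfloor$ for $0\le n\le\nu$. Let $i_0=0$ and $i_n=\lfloor(s_n+\Lambda)/\ell\rfloor=j_{n-1}+q$ for $n\ge1$. By \eqref{eq:spacing}, these pairs form a $q$-chain. Moreover,
\[
\tau_{i_n}\le e_n\le\tau_{i_n+1},\qquad\tau_{i_n}\le\alpha_{n+1}<\tau_{j_n+1},
\]
so $X(e_n)-X(\alpha_{n+1})\le A_{i_n}+B_{i_nj_n}$. By \eqref{eq:slack}, $\sum_n(j_n-i_n)\le(D(U)-\nu\Lambda)/\ell$. Step 2 therefore yields
\[
\sum_ny_n\le X(U)+\frac{5\sigma}\ell\big(D(U)-\nu\Lambda\big)+\frac{19}2\sigma(\nu+1)+3\sigma\Xi .
\]
Multiply by $Z$ and add $\nu Z^2/2$. By \eqref{eq:spacing} and \eqref{eq:scales},
\[
\frac{\nu Z^2}2+Z\sum_ny_n\le\frac{Z^2D(U)}{2\Lambda}+107wL\Big(\frac{D(U)}\Lambda+1\Big)+ZX(U)+3Z\sigma\Xi .
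\]
The right side does not depend on the family. Using \eqref{eq:os}, \eqref{eq:expand} and \eqref{eq:squares}, we obtain
\[
\E P_T\le\bar n\Big(\frac{Z^2}2+119wL\Big)+27Z\sigma,
\]
which is \eqref{eq:pack} with $c=119w$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:pack}(b)}
Here we count individual deliveries in place of blocks. The constants $\theta,C,C'$ below depend only on $\bm p$ and $\eta$. Let $\kappa_j$ be the index of the $j$th successful Type-I transmission, with $\kappa_0=0$, and let $\mathcal G_j=\F_{\kappa_j}$. Given $\mathcal G_j$, the difference $\kappa_{j+1}-\kappa_j$ is stochastically dominated by a geometric variable $G$ of mean $w$.

Take $q=N-1$. For $0\le n\le\nu$, let $j_n$ be the number of deliveries among the first $\alpha_{n+1}$ Type-I transmissions. Put $i_0=0$ and $i_n=j_{n-1}+q$. The cover $I_n$ contains the deliveries numbered $j_{n-1}+1,\dots,i_n$. So these pairs form a $q$-chain, and
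\[
y_n:=\Lambda-1-(\kappa_{i_n}-\kappa_{j_{n-1}+1})\ \ge\ \Lambda-|I_n| .
\]
Thus \eqref{eq:expand} holds with these new $y_n$. The indices $j_{n-1}$ are distinct, so
\[
\sum_ny_n^2\le\sum_{j\ge0}\big(\Lambda-1-\kappa_{j+q}+\kappa_{j+1}\big)^2\,\one\{\kappa_j\le U\}.
\]
Each square has bounded conditional mean given $\mathcal G_j$. The $j$th indicator is $\mathcal G_j$-measurable, and at most $U+1$ indicators are nonzero. Hence $\E\max\frac12\sum_ny_n^2\le C'(\E U/\Lambda+1)$ for some $C'$.

For the linear term, telescope and use $\kappa_{j_\nu+1}>U$ and $\nu\Lambda\le D(U)$:
\begin{equation}\label{eq:tele}
\sum_{n=1}^\nu y_n=\nu(\Lambda-1)-\kappa_{j_\nu+1}+\sum_{n=0}^\nu(\kappa_{j_n+1}-\kappa_{i_n})
\le X(U)-\nu+\sum_{n=0}^\nu(\kappa_{j_n+1}-\kappa_{i_n}).
\end{equation}
Select one delivery for each Type-I UE in each cover. These $\nu q$ deliveries have total weight $\nu\Lambda$, and every other delivery has weight at least $1$. So \eqref{eq:slack} gives $\sum_n(j_n-i_n)\le D(U)-\nu\Lambda$.

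Put $\eta'=\eta/3$, and choose $\theta>0$ so small that $\E e^{\theta G}\le e^{\theta(w+\eta')}$. Define
\[
\zeta(i,j)=\theta\big(\kappa_{j+1}-\kappa_i-w-2\eta'-C(j-i)\big).
\]
Then $\E[e^{\zeta(i,j)}\mid\mathcal G_i]\le e^{-\theta\eta'}e^{-\theta(C-w-\eta')(j-i)}$. For a sufficiently large $C$, these bounds sum to less than $1$ over $j\ge i$. Lemma~\ref{lem:chain} and \eqref{eq:tele} now give
\[
\sum_ny_n\le X(U)+(w-1+2\eta')\nu+C\big(D(U)-\nu\Lambda\big)+w+2\eta'+\Xi/\theta .
\]
If $Z\ge2C\Lambda$, it follows that
\[
\frac{\nu Z^2}2+Z\sum_ny_n\le\frac{D(U)}\Lambda\Big(\frac{Z^2}2+(w-1+2\eta')Z\Big)+Z\big(X(U)+w+2\eta'+\Xi/\theta\big).
\]
Take expectations, using \eqref{eq:os}, and add the quadratic term. For a constant $K$ independent of the policy and of $T$,
\[
\E P_T\le\frac{\E U}\Lambda\Big(\frac{Z^2}2+(w-1+2\eta')Z+C'\Big)+K .
\]
When $\delta$ is close enough to $1$, we have both $Z\ge2C\Lambda$ and $C'\le\eta'L$. Since $Z\le L$, this is \eqref{eq:pack} with $c=w-1+\eta$. \hfill$\blacksquare$

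\end{document}
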